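# POLYNOMIALLY UNBIASED SMOOTHING AND THE MINIMAX COST OF LIMITING NEGATIVE WEIGHTS

Claude

*Autonomous unpublished manuscript*

We consider random-design regression on the unit cube of $\Re^d$ and ask how much negative weight a smoother needs in order to exploit smoothness of order $s$. Negative weights make polynomial unbiasedness possible, but they also produce invalid variance and correlation estimates. If the total negative weight is limited to $\eta\in[0,1]$, we find that the minimax integrated squared error over a Hölder class is of order
$$n^{-2s/(2s+d)}\,\max\{\eta,\ n^{-2/(d+4)}\}^{-d(s-2)_+/(2s+d)}.$$
One linear smoother attains this order under every design distribution, provided the conditional variances are bounded. The lower bound holds for Gaussian errors and each nonsingular design, and it includes nonlinear estimators that obey the corresponding monotonicity constraint. Thus monotone estimators cannot exploit smoothness beyond order two, whereas any fixed $\eta>0$ restores the optimal rate for all $s$. For general bounded convex symmetric classes, with the risk maximized pointwise, we give upper and lower bounds in terms of one combinatorial quantity.

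Key words: Arbitrary design; Conditional moments; Lebesgue constant; Minimax rate; Monotone estimator; Polynomial reproduction; Saturation; Star number.

## 1. Introduction

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed. The predictor $X$ has an unknown distribution $P$ on $Q=[0,1]^d$, called the design. We study estimators of $m(x)=E(Y|X=x)$ based on the last $n$ pairs, beginning with linear smoothers
$$\hat m(x)=\sum_{i=1}^n w_iY_i,\qquad \sum_{i=1}^n w_i=1, \tag{1}$$
whose weights depend on $x$ and $X_1,\dots,X_n$. Applied to powers of the responses, the same weights yield estimates of conditional moments and of their functionals.

Müller (2007) asks that such estimates be *linearly unbiased*, or more generally *polynomially unbiased*, so that their bias is controlled however the predictors are located. This requirement has a cost. A smoother that reproduces quadratics satisfies $\sum w_i|X_i-x|^2=0$, and so it needs negative weights unless all its weight sits at $x$. We measure their total by
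$$\nu(w)=\sum_{i=1}^n\max(-w_i,0). \tag{2}$$
The following examples show what this quantity controls.

Example 1: *Conditional Variance Function.*
The plug-in estimate is $\hat v(x)=\sum w_iY_i^2-(\sum w_iY_i)^2$. Its smallest possible value for responses in $[0,1]$ is exactly $-\nu(w)\{1+\nu(w)\}$; see Section 4. Skewness and correlation estimates involve $\hat v^{-1/2}$, and are undefined when $\hat v\le0$.

Example 2: *Conditional Distribution Function.*
The estimate $\sum w_i1\{Y_i\in A\}$ of a conditional probability can be as small as $-\nu(w)$. Estimated distribution functions can decrease by the same amount.

Example 3: *Stability.*
Changing each response by at most $t$ can change $\hat m(x)$ by $\{1+2\nu(w)\}t$, and by no more. This factor, the Lebesgue constant, matters when a smoother is iterated, as in dynamic programming [Gordon (1995)].

The two extremes are familiar. At one end are the probability weights of Stone (1977). Under smoothness assumptions on the design density, they can be made linearly unbiased at interior points [Müller and Song (1993), Hall, Wolff and Yao (1999)] and can exploit smoothness up to order two [Mourtada, Gaïffas and Scornet (2020)]. Saturation at order two is classical for positive operators [Korovkin (1960)], and monotone difference schemes meet a related barrier [Godunov (1959)]. Hong, Huang and Li (2026) prove a lower bound of order $n^{-4/(d+4)}$ for decision procedures based on nonnegative weights that depend only on the predictors.

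At the other end are local polynomials and higher order kernels, which reach the optimal rate $n^{-2s/(2s+d)}$ of Stone (1982) under regular designs. Truncated least squares estimates reach it under arbitrary bounded designs [Györfi et al. (2002)]. However, least squares weights have no bound of the form $\nu(w)\le\eta$, and local polynomial fits need not even have a finite unconditional variance [Seifert and Gasser (1996)]. The standard constructions of polynomial reproduction with a bounded Lebesgue constant require points that fill a regular domain [Wendland (2001)].

We determine the whole trade-off between these extremes, up to constant factors. The upper bound requires no assumption on the design. The lower bound, for Gaussian errors and nonsingular designs, is not restricted to linear smoothers. We are not aware of earlier results that give the dependence of the minimax rate on the permitted negative weight.

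The main difficulty is that an arbitrary design may concentrate near algebraic sets, on which polynomial fitting degenerates. We reduce the statistical problem to counting points that can be separated from one another by smooth functions. These points are then counted with the help of a parametrization theorem from real algebraic geometry.

Section 2 introduces the estimators, and Section 3 states the main results. Moment functionals are treated in Section 4. Section 5 contains an additive example, in which the trade-off takes a quite different form. Auxiliary results and proofs are collected in Section 6.

## 2. Preliminaries on smoothers with limited negative weight

We write $|\cdot|$ for the Euclidean norm and $t_+=\max(t,0)$. For $\eta\ge0$, let
$$\mathcal W_\eta=\Big\{w\in\Re^n:\ \sum w_i=1,\ \nu(w)\le\eta\Big\}.$$
This set is compact and convex.

The constraint extends to nonlinear estimators. Fix $x,X_1,\dots,X_n$ and regard an estimator $T$ as a measurable function of the response vector. We call $T$ *$\eta$-monotone* if, for all values of $x,X_1,\dots,X_n$,
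$$T(y')\ge T(y)-\eta\max_i(y_i'-y_i)\qquad\text{whenever } y_i'\ge y_i \text{ for all } i. \tag{3}$$
For a linear smoother, (3) is equivalent to $\nu(w)\le\eta$. For $\eta=0$ it says that raising a response never lowers the fit, as is the case for local medians.

Condition (3) also holds for every estimator that commutes with the addition of constants and has Lipschitz constant $1+2\eta$ in the maximum norm. To see this, put $t=\max_i(y_i'-y_i)$ and compare $y$ with the vector $(y_i'-t/2)$.

Fix $s,L,\sigma>0$, and let $r$ be the largest integer smaller than $s$. Denote by $\mathcal H_x$ the class of functions on $Q$ of the form
$$m(z)=m(x)+\sum_{1\le|\gamma|\le r}a_\gamma(z-x)^\gamma+\xi(z)|z-x|^s,\qquad |a_\gamma|\le L,\quad|\xi(z)|\le L, \tag{4}$$
where $\gamma$ is a multi-index of order $|\gamma|$. Let $\mathcal H$ consist of the functions bounded by $L$ that belong to $\mathcal H_x$ for every $x\in Q$. By Taylor's formula, $\mathcal H$ contains a Hölder ball of order $s$.

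More generally, let a class $\mathcal F_x$ of functions on $Q$ be given for each $x$. Define the maximal bias and the optimal linear risk by
$$B(w)=\sup_{m\in\mathcal F_x}\Big|\sum w_im(X_i)-m(x)\Big|,\qquad R=\min_{w\in\mathcal W_\eta}\{B(w)^2+\sigma^2|w|^2\}. \tag{5}$$
We use two conditions, both of which hold for $\mathcal H_x$.

(C1) Each $\mathcal F_x$ is nonempty, convex, and invariant under change of sign and addition of constants. The quantities in (5) are measurable in $(x,X_1,\dots,X_n)$.

(C2) There is a constant $D$ with $|m(z)-m(x)|\le D$ for all $x,z\in Q$ and $m\in\mathcal F_x$.

When $R$ is finite, the minimizer in (5) is unique by strict convexity. If $m\in\mathcal F_x$ and $\mathrm{var}(Y|X)\le\sigma^2$, the resulting smoother has conditional mean squared error at most $R$ at $x$. In expectations, $R$ is evaluated at $x=X$.

We denote the smoother obtained for $\mathcal F_x=\mathcal H_x$ by $\hat m_\eta$. Tied predictors receive equal weights, so that in computing it one may use
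$$B(w)=L\sum_{1\le|\gamma|\le r}\Big|\sum_iw_i(X_i-x)^\gamma\Big|+L\sum_i|w_i|\,|X_i-x|^s. \tag{6}$$
This is a convex quadratic program, which requires $s,L,\sigma,\eta$ but no information about $P$. Choosing weights by minimizing a risk bound goes back to Sacks and Ylvisaker (1978); see also Roll, Nazin and Ljung (2005).

For $s=2$ and $\eta=0$, the Kuhn-Tucker conditions give $w_i=\{a+b^T(X_i-x)-c|X_i-x|^2\}_+$, with $c>0$ unless all $X_i=x$. This is a Nadaraya-Watson estimator with the Epanechnikov kernel, evaluated at a shifted point, in the spirit of the identity reproducing transformation of Müller and Song (1993).

Finally, we call a finite set $E\subset Q$ an *$(\eta,\varepsilon)$-star* if for each $x\in E$ there is an $m_x\in\mathcal F_x$ such that
$$m_x(x)\ \ge\ (1+\eta)\max_{E\setminus\{x\}}m_x-\eta\min_{E\setminus\{x\}}m_x+\varepsilon. \tag{7}$$
Single points count as stars. The *star number* $N_\eta(\varepsilon)$ is the supremum of the sizes of such sets. It is nonincreasing in both arguments, and nonempty subsets of stars are stars. The name is borrowed from related quantities in learning theory [Hanneke and Yang (2015), Foster et al. (2021)].

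## 3. Main results on the cost of limiting negative weights

Put $\eta_n=n^{-2/(d+4)}$ and
$$\Psi_n(\eta)=n^{-2s/(2s+d)}\,\max(\eta,\eta_n)^{-d(s-2)_+/(2s+d)}. \tag{8}$$

**Theorem 1:** Let $d\ge1$ and $s,L,\sigma>0$. The following bounds hold for all $n\ge1$ and all $\eta\in[0,1]$.

(a) For every design $P$ on $Q$, if $m\in\mathcal H$ and $\mathrm{var}(Y|X)\le\sigma^2$, then
$$E\{\hat m_\eta(X)-m(X)\}^2\le C\,\Psi_n(\eta),$$
where $C$ depends only on $d,s,L,\sigma$.

(b) Let the errors $Y-m(X)$ be $\mathcal N(0,\sigma^2)$ and independent of $X$, and let $P$ be any design that is not singular with respect to Lebesgue measure. Then every $\eta$-monotone estimator $T$ satisfies
$$\sup_{m\in\mathcal H}E\{T(X)-m(X)\}^2\ge c\,\Psi_n(\eta),$$
where $c>0$ depends only on $d,s,L,\sigma,P$. The estimator may depend on $P$.

For $s\le2$ the constraint does not affect the rate. For $s>2$ there are three regimes.

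- If $\eta\le\eta_n$, the rate is $n^{-4/(d+4)}$, however large $s$ is.
- If $\eta_n\le\eta\le1$, the unconstrained rate is multiplied by $\eta^{-d(s-2)/(2s+d)}$.
- If $\eta>0$ is fixed, the unconstrained rate is attained. A Lebesgue constant of $1.01$ therefore suffices for every order of smoothness and every design.

A heuristic explains the exponent. Positive weights spread over a window of width $h$ have second moment of order $h^2$. A negative weight $\eta$ cancels this moment if it is placed at distance $h/\sqrt\eta$, where it creates a bias of order $\eta(h/\sqrt\eta)^s$. Balancing the squared bias against the variance $1/(nh^d)$ gives the middle regime. The theorem shows that no design is worse than this calculation suggests, and that nonlinearity does not help.

We note that (b) concerns monotonicity and not the range of an estimator. Truncation can always enforce a range, but does not in general produce (3).

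Polynomial unbiasedness can also be imposed exactly. Let $\tilde m_\eta$ use the weights that minimize (5), with $B$ as in (6), subject to the additional constraints
$$\sum_iw_i(X_i-x)^\gamma=0,\qquad1\le|\gamma|\le r. \tag{9}$$
If no $w\in\mathcal W_\eta$ satisfies (9), let $\tilde m_\eta$ be the sample mean.

**Theorem 2:** Let $s\ge2$ and $\eta_n\le\eta\le1$. For every design on $Q$, the probability that (9) has no solution in $\mathcal W_\eta$ at $x=X$ is at most $C\eta^{-d/2}/n$. If $m\in\mathcal H$ and $\mathrm{var}(Y|X)\le\sigma^2$, then
$$E\{\tilde m_\eta(X)-m(X)\}^2\le C\Big\{\Psi_n(\eta)+\frac{\eta^{-d/2}\log(2/\eta)}{n}\Big\}.$$
Here $C$ depends only on $d,s,L,\sigma$.

For fixed $\eta>0$, one smoother thus reproduces polynomials exactly outside an event of probability $O(1/n)$, has negative weight at most $\eta$, and attains the optimal rate in unconditional mean squared error. All of this holds uniformly over designs.

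The upper bounds rest on a general result. For an estimator $T$, define the *pointwise maximal risk*
$$\rho(T)=\sup_{m\in\mathcal F_x}E_m[\{T(x)-m(x)\}^2\,|\,X_1,\dots,X_n].$$

**Theorem 3:** Assume (C1) and (C2), and let $\eta\ge0$.

(a) With independent $\mathcal N(0,\sigma^2)$ errors, for every $x$ and every configuration of predictors,
$$R/2\le\inf_T\rho(T)\le R,$$
where the infimum is over all $\eta$-monotone estimators.

(b) For all $\varepsilon>0$ and $0<\zeta<1$,
$$\frac{\zeta^2}{16}\min\Big\{\varepsilon^2,\frac{\sigma^2N_{\eta/(1-\zeta)}(\varepsilon)}{n}\Big\}\ \le\ \sup_PE(R)\ \le\ 2\varepsilon^2+\frac{\sigma^2}{n}+\frac{C_1}{n}\int_\varepsilon^DN_\eta(t)\frac{dt}{t}.$$
Here $C_1=4D^2+32(1+\eta)^2\sigma^2$, and the integral is read as zero if $\varepsilon>D$.

By (a), the linear smoother defined through (5) is optimal within a factor of two at every design. By (b), if both star numbers are of order $\varepsilon^{-p}$ with $p>0$, the rate under the least favorable design is $n^{-2/(2+p)}$. For $\eta=0$ the two star numbers coincide.

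## 4. Variance, skewness and correlation function estimation

We first verify the claim in Example 1. For $\nu=\nu(w)>0$, write $w=(1+\nu)u-\nu u'$, where $u,u'$ are probability vectors. With means and variances of the $Y_i$ taken under these vectors,
$$\hat v=(1+\nu)\,\mathrm{var}_u-\nu\,\mathrm{var}_{u'}-\nu(1+\nu)(\bar Y_u-\bar Y_{u'})^2\ \ge\ -\nu(1+\nu)\sum u_i'(Y_i-\bar Y_u)^2 .$$
For responses in $[0,1]$ this is at least $-\nu(1+\nu)$, with equality when $Y_i=1\{w_i<0\}$. For $\nu=0$ the minimum is zero.

Hence a smoother (1) guarantees $\hat v\ge-\eta(1+\eta)$ for all such data if and only if $\nu(w)\le\eta$. Theorem 1 gives the order of the best regression accuracy that is compatible with this guarantee.

Now let $Y$ be vector-valued and let $Z=(Y^{\alpha_1},\dots,Y^{\alpha_J})$ collect some of its mixed powers. Put $\mu(x)=E(Z|X=x)$ and consider a moment functional $g=G(\mu)$, as in Müller (2007). Let $\hat\mu$ be obtained by applying the weights of $\hat m_\eta$ to the $Z_i$. Let $\hat g$ be $G(\hat\mu)$ truncated to $[-L,L]$, and zero where $G(\hat\mu)$ is undefined.

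**Corollary 1:** Suppose that each coordinate of $\mu$ is in $\mathcal H$, that each coordinate of $Z$ has conditional variance at most $\sigma^2$, and that $|g|\le L$. Suppose also that $G$ is Lipschitz on the $\delta$-neighborhood of $\mu(Q)$, for some $\delta>0$. Then for every design on $Q$ and every $\eta\in[0,1]$,
$$E\{\hat g(X)-g(X)\}^2\le C\,\Psi_n(\eta),$$
with $C$ independent of $P$, $n$ and $\eta$.

Indeed, $|\hat g-g|\le C|\hat\mu-\mu|$. This follows from the Lipschitz condition if $|\hat\mu-\mu|<\delta$, and from truncation otherwise. It remains to apply Theorem 1(a) to each coordinate.

The condition on $G$ holds for variances and covariances. It holds for skewness and correlation if the conditional variances are bounded away from zero. For $\eta=0$, the coordinates of $\hat\mu$ are the moments of a probability distribution, so that all moment inequalities hold automatically. The corollary concerns the order of the error only; it does not identify the leading bias term of $\hat g$.

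## 5. An additive example

The conclusion that any fixed $\eta>0$ is as good as no constraint depends on the function class. Take $d=2$ and let each $\mathcal F_x$ be the class of functions $m_1(z_1)+m_2(z_2)$ whose components have Lipschitz constant at most one. Conditions (C1) and (C2) hold with $D=2$.

Let $\mathrm{ex}_k(M)$ be the largest number of edges in a bipartite graph with $M$ vertices on each side and no cycle of length at most $2k$. It is known that
$$cM^{1+1/(2k)}\le\mathrm{ex}_k(M)\le CM^{1+1/k}, \tag{10}$$
with constants depending on $k$, and that the upper bound has the correct order for $k=1,2,3,5$ [see Füredi and Simonovits (2013)].

**Proposition 1:** Fix $\eta\ge0$ and put $k=\lfloor\eta\rfloor+1$. For the additive class, with constants depending on $\eta$ and $\sigma$,
$$c\,n^{-4k/(6k+1)}\le\sup_PE(R)\le C\,n^{-2k/(3k+1)}.$$
If $\mathrm{ex}_k(M)$ is of order $M^p$, then $\sup_PE(R)$ is of order $n^{-2/(2+p)}$.

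For $\eta$ in $[0,1)$, $[1,2)$, $[2,3)$ and $[4,5)$, the rates are therefore $n^{-1/2}$, $n^{-4/7}$, $n^{-3/5}$ and $n^{-5/8}$, respectively. By Theorem 3(a), they apply to all $\eta$-monotone estimators under Gaussian errors. In terms of the averaged pointwise maximal risk, no fixed bound on the negative weight yields the univariate rate $n^{-2/3}$ for all designs.

## 6. Technical details and proofs

### 6.1. *Auxiliary results*

We use the minimax theorem in the following form [Sion (1958)]. For a function that is affine in each of two Euclidean arguments, the minimum over a compact convex set and the supremum over a convex set may be interchanged. We write $\mathbf m$ for the vector of values of $m$ at the sample points.

The first lemma converts star numbers into risk bounds. Its leave-one-out step is familiar from Haussler, Littlestone and Warmuth (1994).

**Lemma 1:** *Assume (C1). For points $x_0,\dots,x_n\in Q$, let $R_j\in[0,\infty]$ be the value of (5) at $x_j$ when the other $n$ points form the sample. For all $\varepsilon>0$ and all integers $k\ge1$,*
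$$\#\{j:\ R_j>\varepsilon^2+2(1+\eta)^2\sigma^2/k\}\le(4k-3)N_\eta(\varepsilon). \tag{11}$$
*Consequently, for every design and all $\varepsilon,D>0$, with $C_1$ as in Theorem 3,*
$$E\min(R,2D^2)\le2\varepsilon^2+\frac{C_1}{n}\int_\varepsilon^DN_\eta(t)\frac{dt}{t}. \tag{12}$$

*Proof.* For $k>n$ the bound (11) is trivial, so let $k\le n$. Consider the vectors $w=(1+\eta)u-\eta u'$, where $u,u'$ are probability vectors with entries at most $1/k$. They form a compact convex subset of $\mathcal W_\eta$, on which $|w|^2\le2(1+\eta)^2/k$.

Let $I$ be the set of indices counted in (11), and let $j\in I$. Each of the above vectors has $B(w)>\varepsilon$ at $x_j$. By symmetry of $\mathcal F_{x_j}$ and the minimax theorem, there is a single $m_j\in\mathcal F_{x_j}$ with $m_j(x_j)-w^T\mathbf m_j>\varepsilon$ for all of them.

Let $a_j$ be the $k$-th largest and $b_j$ the $k$-th smallest of the values $m_j(x_l)$, $l\ne j$. Taking $u$ uniform on the $k$ largest values and $u'$ uniform on the $k$ smallest, we obtain
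$$m_j(x_j)>(1+\eta)a_j-\eta b_j+\varepsilon. \tag{13}$$

Draw an arrow from $j$ to another index $l\in I$ if $m_j(x_l)>a_j$ or $m_j(x_l)<b_j$. At most $2k-2$ arrows leave each index, so the underlying undirected graph has average degree at most $4k-4$. By Turán's theorem, it has an independent set of size at least $\#I/(4k-3)$. For $j\ne l$ in this set, $b_j\le m_j(x_l)\le a_j$. By (13), the corresponding points are distinct and form an $(\eta,\varepsilon)$-star. This proves (11).

Now apply (11) to the exchangeable points $X,X_1,\dots,X_n$, with $\varepsilon=t$ and $k=\lceil2(1+\eta)^2\sigma^2/t^2\rceil$. This gives
$$\Pr(R>2t^2)\le\{1+8(1+\eta)^2\sigma^2/t^2\}\,N_\eta(t)/n .$$
Inserting this bound for $t\ge\varepsilon$ into $E\min(R,2D^2)=\int_0^D4t\Pr(R>2t^2)\,dt$ yields (12). ∎

**Lemma 2:** *Let $T$ satisfy (3), let $e$ be a standard normal vector in $\Re^n$, and assume $ET(f+\sigma e)^2<\infty$ for some $f$. Then $\psi(f)=ET(f+\sigma e)$ is finite and smooth on $\Re^n$, and for all $f$,*
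$$\nu(\nabla\psi(f))\le\eta,\qquad\sigma^2|\nabla\psi(f)|^2\le\mathrm{var}\,T(f+\sigma e).$$

*Proof.* Gaussian likelihood ratios have moments of all orders. By the Cauchy-Schwarz inequality, $\psi$ is finite and may be differentiated under the integral, which gives $\sigma\,\partial_i\psi(f)=E\{T(f+\sigma e)e_i\}$. Bessel's inequality yields the second assertion.

The function $\psi$ inherits (3). Increasing the coordinates in a set $I$ by $t$ and letting $t\downarrow0$ shows that $\sum_{i\in I}\partial_i\psi\ge-\eta$. Take for $I$ the set where $\partial_i\psi<0$. ∎

The next lemma uses the change of variables of Minty (1962). A similar device appears in the approximation of convex sets by Dudley (1974).

**Lemma 3:** *Let $E\subset Q$ and $0<h\le1$. Suppose there are vectors $\lambda_x$ with $|\lambda_x|\le1$ such that*
$$\lambda_x^T(x-z)+|x-z|^2\ge h^2\qquad\text{for all distinct }x,z\in E.$$
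*Then $\#E\le Ch^{-d}$, where $C$ depends only on $d$.*

*Proof.* Put $a=\lambda_x-\lambda_z+2(x-z)$ and $b=x-z$. Adding the inequalities for $(x,z)$ and $(z,x)$ gives $a^Tb\ge2h^2$, so that $|a+b|^2\ge4a^Tb\ge8h^2$. The points $\lambda_x+3x$ are therefore $\sqrt8\,h$-separated. They lie in a ball of radius $1+3\sqrt d$, and a comparison of volumes completes the proof. ∎

We quote the algebraic lemma of Yomdin (1987) and Gromov (1987) for two derivatives. Proofs can be found in Burguet (2008) and Binyamini and Novikov (2019).

**Lemma 4:** *Let $S\subset[-1,1]^q$ be a nonempty set of dimension at most $d$, defined by polynomial equations and inequalities whose degrees sum to at most $\beta$. Then $S$ is covered by the images of at most $K$ twice continuously differentiable maps $\varphi:(0,1)^d\to S$ whose first and second partial derivatives are bounded by $K$. The constant $K$ depends only on $q,d,\beta$, and not on the coefficients of the polynomials.*

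### 6.2. *Proof of Theorem 3*

(a) The upper bound is attained by the minimizer in (5). For the lower bound we adapt the method of one-dimensional subproblems [Donoho (1994)] to the constraint (3).

Let $\rho=\rho(T)<\infty$, and let $\mathcal C$ be the compact convex set of $w\in\Re^n$ with $\nu(w)\le\eta$ and $\sigma^2|w|^2\le\rho$. If $m\in\mathcal F_x$, then $tm\in\mathcal F_x$ for $|t|\le1$. By Lemma 2,
$$w=\frac12\int_{-1}^1\nabla\psi(t\mathbf m)\,dt\ \in\ \mathcal C .$$
Moreover, $w^T\mathbf m=\{\psi(\mathbf m)-\psi(-\mathbf m)\}/2$ is within $\sqrt\rho$ of $m(x)$.

The minimax theorem provides a single $w\in\mathcal C$ with $m(x)-w^T\mathbf m\le\sqrt\rho$ for all $m\in\mathcal F_x$. By symmetry, $B(w)\le\sqrt\rho$. Since $\mathcal F_x$ contains all constants, this forces $\sum w_i=1$. Hence $R\le2\rho$.

(b) Equal weights show that $R\le D^2+\sigma^2/n$. Thus $R\le\min(R,2D^2)+\sigma^2/n$, and the upper bound follows from (12).

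For the lower bound, put $\eta'=\eta/(1-\zeta)$ and let $P$ be uniform on an $(\eta',\varepsilon)$-star $E$ of size $N$. If $N=1$, use $R\ge\sigma^2/n$. Otherwise fix $x\in E$ and $w\in\mathcal W_\eta$. Let $n_x$ be the number of sample points equal to $x$, and let $a$ be their total weight.

Let $\omega$ be the oscillation of $m_x$ on $E\setminus\{x\}$, and let $\Delta=m_x(x)-\max_{E\setminus\{x\}}m_x$. By (7), $\Delta\ge\eta'\omega+\varepsilon$. For $X_i\ne x$, the difference $m_x(x)-m_x(X_i)$ lies in $[\Delta,\Delta+\omega]$. If $a\le\zeta/2$, it follows that
$$B(w)\ge\sum_{X_i\ne x}w_i\{m_x(x)-m_x(X_i)\}\ge(1-a)\Delta-\eta\omega\ge\varepsilon/2 .$$
If $a>\zeta/2$, then $n_x\ge1$ and $|w|^2\ge\zeta^2/(4n_x)$. By Markov's inequality, $n_x\le2n/N$ with probability at least $1/2$. Therefore
$$E(R)\ge\tfrac12\min\{\varepsilon^2/4,\ \sigma^2\zeta^2N/(8n)\},$$
which implies the claim. ∎

### 6.3. *Star numbers of smoothness classes*

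Let $\mathcal H_x^\infty$ be the class (4) without the bound on the coefficients $a_\gamma$, and denote the corresponding star number by $N^\infty_\eta$. In this subsection $N_\eta$ refers to $\mathcal H_x$, so that $N_\eta\le N_\eta^\infty$. Constants depend only on $d,s,L$.

**Lemma 5:** *(i) For $0<\varepsilon\le1$, we have $N_0(\varepsilon)\le C\varepsilon^{-d/\min(s,2)}$.*

*(ii) For $s\ge2$, $0<\eta\le1$ and $\varepsilon>0$, we have $N_\eta^\infty(\varepsilon)\le C\eta^{-d/2}\max(1,\eta/\varepsilon)^{d/s}$.*

*Proof.* Let $E$ be a star. Subtracting constants, we may assume $m_x(x)=0$ for each $x\in E$.

(i) Put $s'=\min(s,2)$. By (4) and (7), there are a constant $C_2\ge1$ and vectors $\lambda_x$ with $|\lambda_x|\le C_2$ such that
$$\varepsilon\le-m_x(z)\le\lambda_x^T(x-z)+C_2|x-z|^{s'},\qquad z\in E\setminus\{x\}.$$
Define $h\le1$ by $2C_2h^{s'}=\varepsilon$, and use $|x-z|^{s'}\le h^{s'}+h^{s'-2}|x-z|^2$. After subtracting $\varepsilon/2$ and dividing by $C_2h^{s'-2}$, we obtain the hypothesis of Lemma 3. This gives (i).

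(ii) Cover $Q$ by $M^d$ subcubes of side $1/M$, where $M=\lceil(\eta/\varepsilon)^{1/s}\rceil$. It suffices to show that the part $E'$ of $E$ in any one subcube has at most $C\eta^{-d/2}$ points. We may assume $\#E'\ge2$.

*Step 1: Normalization.* Rescale the subcube to $Q$ and multiply each $m_x$ by $\eta/\varepsilon$. Then $E'$ satisfies (7) with $\varepsilon$ replaced by $\eta$. Since $(\eta/\varepsilon)M^{-s}\le1$ and $s\ge2$, we have
$$m_x=p_x+e_x,\qquad p_x(x)=0,\qquad|e_x(z)|\le C|z-x|^2, \tag{14}$$
where $p_x$ is a polynomial of degree at most $r$.

Let $\underline\Delta$ and $\overline\Delta$ be the smallest and largest values of $-m_x$ on $E'\setminus\{x\}$. Condition (7) implies $\underline\Delta>0$ and $(1+\eta)\underline\Delta\ge\eta(1+\overline\Delta)$. Dividing $m_x$ by $1+\overline\Delta$ preserves (14) and gives
$$\eta/2\le-m_x(z)\le1,\qquad z\in E'\setminus\{x\}. \tag{15}$$
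In particular, $|p_x|\le C$ on $E'$. This need not bound $p_x$ elsewhere, and the next two steps avoid the need for such a bound.

*Step 2: Coordinates adapted to $E'$.* Choose polynomials $f_1,\dots,f_q$ of degree at most $r$ whose restrictions to $E'$ form a basis for the restrictions of all such polynomials. Then $q\le\binom{d+r}{d}$. Choose $z_1,\dots,z_q\in E'$ to maximize $|\det\{f_i(z_j)\}|$; the maximum is positive. Let $\ell_j(z)$ be the determinant with $z_j$ replaced by $z$, divided by the original determinant.

Each $\ell_j$ is a polynomial of degree at most $r$, and $|\ell_j|\le1$ on $E'$ by maximality. By Cramer's rule, $p_x=\sum_jp_x(z_j)\ell_j$ on $E'$. Writing $\ell=(\ell_1,\dots,\ell_q)^T$, we obtain
$$p_x(z)=b_x^T\ell(z)\quad\text{for }z\in E',\qquad|b_x|\le C. \tag{16}$$

*Step 3: Parametrization.* The set
$$S=\{(z,\ell(z)):\ z\in Q,\ \max_j|\ell_j(z)|\le1\}\subset[-1,1]^{d+q}$$
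has dimension at most $d$ and contains $(z,\ell(z))$ for every $z\in E'$. The number and the degrees of its defining polynomials are bounded in terms of $d$ and $r$. Lemma 4 therefore covers $S$ by a bounded number of maps with bounded first and second derivatives, uniformly in $E'$.

Fix one of these maps, $\varphi=(\varphi_1,\varphi_2)$, with components in $\Re^d$ and $\Re^q$. For each $x\in E'$ that it covers, choose $t_x\in(0,1)^d$ with $\varphi(t_x)=(x,\ell(x))$. For two distinct such points $x,z$, we have $|z-x|\le C|t_z-t_x|$, and by (14) and (16),
$$p_x(z)=b_x^T\{\varphi_2(t_z)-\varphi_2(t_x)\}.$$
A Taylor expansion of $\varphi_2$ at $t_x$, together with (14) and (15), gives
$$\eta/2\le\lambda_x^T(t_x-t_z)+C_3|t_x-t_z|^2,$$
where $\lambda_x$ is the gradient of $b_x^T\varphi_2$ at $t_x$. We may take $C_3\ge1$ so large that $|\lambda_x|\le C_3$.

After division by $C_3$, Lemma 3 applies to the points $t_x$ with $h^2=\eta/(2C_3)$. Each map thus covers at most $C\eta^{-d/2}$ points of $E'$, and (ii) follows. ∎

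### 6.4. *Proof of Theorem 1(a) and Theorem 2*

Put $\kappa=d(s-2)_+/(2s)$, $\bar N(\varepsilon)=\varepsilon^{-d/s}\max(\eta,\varepsilon)^{-\kappa}$ and $\varepsilon_n=\Psi_n(\eta)^{1/2}$. If $s\ge2$, then $\varepsilon_n\le\eta_n$, with equality for $\eta\le\eta_n$. For all $s$, we have $n^{-1/2}\le\varepsilon_n\le1$, and (8) gives
$$n\varepsilon_n^2=\bar N(\varepsilon_n). \tag{17}$$

For the classes $\mathcal H_x$, Lemma 5 shows that $N_\eta(\varepsilon)\le C\bar N(\varepsilon)$ for $\varepsilon\le1$. Here we use part (i) if $s\le2$ or $\varepsilon\ge\eta$, and part (ii) otherwise. For $\varepsilon>1$ we have $N_\eta(\varepsilon)\le N_\eta(1)\le C$. Taking $D\ge1$ in (C2), we find
$$\int_{\varepsilon_n}^DN_\eta(t)\frac{dt}{t}\le C+C\max(\eta,\varepsilon_n)^{-\kappa}\varepsilon_n^{-d/s}\le Cn\varepsilon_n^2 .$$
Theorem 3(b) now gives $E(R)\le C\varepsilon_n^2$ for every design. This proves Theorem 1(a).

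For Theorem 2, take $\mathcal F_x=\mathcal H_x^\infty$. Then $B(w)$ is finite exactly when (9) holds. Hence $R=\infty$ exactly when (9) has no solution in $\mathcal W_\eta$, and otherwise the minimizer in (5) defines $\tilde m_\eta$. Using (11) with $k=\varepsilon=1$, exchangeability and Lemma 5(ii), we obtain
$$\Pr(R=\infty)\le N_\eta^\infty(1)/(n+1)\le C\eta^{-d/2}/n .$$

If $R<\infty$, then $\sum|w_i|\le3$ shows that $R\le9L^2d^s+9\sigma^2$. If $R=\infty$, the sample mean has conditional mean squared error at most $4L^2+\sigma^2$. For a sufficiently large constant $D\ge1$, the conditional mean squared error of $\tilde m_\eta$ is therefore at most $\min(R,2D^2)$ in both cases.

Since $\varepsilon_n\le\eta$, Lemma 5(ii) gives
$$\int_{\varepsilon_n}^DN_\eta^\infty(t)\frac{dt}{t}\le C\eta^{-d/2}\{(\eta/\varepsilon_n)^{d/s}+\log(2/\eta)\}=C\{\bar N(\varepsilon_n)+\eta^{-d/2}\log(2/\eta)\}.$$
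The result follows from (12) and (17). ∎

### 6.5. *Proof of Theorem 1(b)*

Put $\tau=\max(\eta,\varepsilon_n)$ if $s>2$, and $\tau=1$ if $s\le2$. Let $b=(\varepsilon_n/\tau)^{1/s}$. Then $\eta\le\tau\le1$ and $b\le1$, and by (17),
$$nb^d\tau^{d/2}=\varepsilon_n^{-2}. \tag{18}$$

*Step 1: The prior.* The Hardy-Littlewood maximal function of $P$ is finite Lebesgue almost everywhere. As $P$ is not singular, there are a set $A$ with $P(A)>0$ and a constant $K$ such that
$$P\{z:|z-x|\le h\}\le Kh^d\qquad\text{for all }x\in A,\ h>0. \tag{19}$$
Partition $\Re^d$ by a grid of cubes of side $b$. The *core* of a cube is the concentric cube of side $b/2$. Averaging over translations shows that the grid can be placed so that the part $A_0$ of $A$ lying in the cores has $P(A_0)\ge2^{-d}P(A)$.

Let $\chi$ be a smooth function with values in $[0,1]$, compactly supported in $(-1/2,1/2)^d$ and equal to one on $[-1/4,1/4]^d$. Put $\Phi(u)=(1,u^T,|u|^2)^T$. Summing over the centers $c$ of the cubes that meet $Q$, define
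$$m_\theta(z)=ab^s\sum_c\chi\Big(\frac{z-c}{b}\Big)\,\theta_c^T\Phi\Big(\frac{z-c}{b}\Big),\qquad\theta_c\in[-1,1]^{d+2}.$$
The derivatives of $m_\theta$ of order $j\le r+1$ are bounded by $Cab^{s-j}$. Hence $m_\theta\in\mathcal H$ for a sufficiently small $a>0$ depending only on $d,s,L$.

Let the coordinates of $\theta$ be independent with density $\cos^2(\pi t/2)$ on $[-1,1]$. This density vanishes at the endpoints and has Fisher information $\pi^2$.

*Step 2: Weights associated with $T$.* Fix $X_1,\dots,X_n$ and a point $x\in A_0$, lying in the cube with center $c$. Let $\varrho^2$ be the prior mean of the conditional mean squared error of $T$ at $x$, and suppose that
$$\varrho\le a\varepsilon_n/(2\pi). \tag{20}$$
Let $\bar w$ be the prior mean of $\nabla\psi(\mathbf m_\theta)$. By Lemma 2 and Jensen's inequality, $\nu(\bar w)\le\eta$ and $\sigma^2|\bar w|^2\le\varrho^2$.

Write $u=(x-c)/b$, $u_i=(X_i-c)/b$ and $w_i=\bar w_i\chi(u_i)$. The vector $w$ satisfies the same two bounds as $\bar w$. Differentiate the bias $\psi(\mathbf m_\theta)-m_\theta(x)$ with respect to the $j$-th coordinate of $\theta_c$. The prior mean of this derivative is
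$$ab^s\Big\{\sum_iw_i\Phi_j(u_i)-\Phi_j(u)\Big\}.$$
Integration by parts and the Cauchy-Schwarz inequality, as in the van Trees inequality [Gill and Levit (1995)], bound its absolute value by $\pi\varrho$. With (20) and $b^s=\varepsilon_n/\tau$, we obtain
$$\Big|\sum_iw_i\Phi_j(u_i)-\Phi_j(u)\Big|\le\tau/2,\qquad j=1,\dots,d+2. \tag{21}$$

*Step 3: The weights are concentrated.* The first coordinate in (21) gives $\sum(w_i)_+\ge1/2$. The function $|\cdot-u|^2$ vanishes at $u$ and is a linear combination of the $\Phi_j$ whose coefficients have absolute sum at most $2d$. Thus (21) also gives $\sum w_i|u_i-u|^2\le d\tau$. Since $|u_i-u|^2\le d$ whenever $w_i\ne0$, it follows that
$$\sum(w_i)_+|u_i-u|^2\le d\tau+d\eta\le2d\tau .$$
By Markov's inequality, the positive weights at points with $|X_i-x|\le b\sqrt{8d\tau}$ sum to at least $1/4$. If $n_x$ is the number of sample points in this ball, then
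$$1/16\le n_x|w|^2\le n_x\varrho^2/\sigma^2. \tag{22}$$

By (18) and (19), $E(n_x)\le K'\varepsilon_n^{-2}$, where $K'=K(8d)^{d/2}$. Hence $n_x\le2K'\varepsilon_n^{-2}$ with probability at least $1/2$. On this event either (20) fails or (22) holds, and in both cases
$$\varrho^2\ge\varepsilon_n^2\min\{a^2/(4\pi^2),\ \sigma^2/(32K')\}.$$
Averaging over the sample and integrating over $x\in A_0$ bounds the Bayes risk below by $c\,\varepsilon_n^2=c\,\Psi_n(\eta)$. The maximal risk is at least the Bayes risk. ∎

### 6.6. *Proof of Proposition 1*

Let $E$ be an $(\eta,\varepsilon)$-star. Partition the square into $M$ columns and $M$ rows of width $1/M$, where $M=\lfloor2k/\varepsilon\rfloor+1$. Regard each point of $E$ as an edge joining its column to its row.

Suppose that the edges $x=z_0,z_1,\dots,z_{2j-1}$ form a cycle with $1\le j\le k$, where $j=1$ stands for a double edge. Each vertex of the cycle contributes at most $1/M$ to the alternating sum $\sum(-1)^im_x(z_i)$. Therefore
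$$m_x(x)\le j\max_{E\setminus\{x\}}m_x-(j-1)\min_{E\setminus\{x\}}m_x+2k/M .$$
Since $j-1\le\eta$ and $2k/M<\varepsilon$, this contradicts (7). It follows that
$$N_\eta(\varepsilon)\le\mathrm{ex}_k(\lfloor2k/\varepsilon\rfloor+1). \tag{23}$$

Conversely, take a graph attaining $\mathrm{ex}_k(M)$. Place its two vertex sets at $1/M,2/M,\dots,1$ on the two axes, so that its edges become points of the square. Fix an edge $x=(x_1,x_2)$. For each vertex, let $\phi$ be its distance from $x_1$ in the graph with $x$ removed, truncated at $2k+1$. Then $\phi(x_1)=0$ and $\phi(x_2)=2k+1$, while $\phi$ changes by at most one along any other edge.

With $a=1/\{(2k+1)M\}$, put $m_x(z)=a\{\phi(z_2)-\phi(z_1)\}$, and extend each component piecewise linearly. This function belongs to the additive class. It equals $(2k+1)a$ at $x$ and lies in $[-a,a]$ at all other edges. Hence for every $\eta'<k$,
$$N_{\eta'}\big(2a(k-\eta')\big)\ge\mathrm{ex}_k(M). \tag{24}$$

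Choose $\zeta$ so small that $\eta'=\eta/(1-\zeta)<k$. By (23) or (24), an upper or lower bound of order $M^p$ for $\mathrm{ex}_k(M)$ gives a bound of order $\varepsilon^{-p}$ for the relevant star number. Theorem 3(b), with $\varepsilon$ of order $n^{-1/(2+p)}$, turns this into the corresponding bound of order $n^{-2/(2+p)}$ for $\sup_PE(R)$. Together with (10), this proves the proposition. ∎
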